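# Learning Predictive State Representations When the Policy Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive state representations (PSRs) describe a controlled system by the probabilities of observable events. Well-conditioned PSRs can be learned in polynomial time under a blind policy, and under a non-blind policy whose action probabilities were recorded. We determine the cost of not having those probabilities. Assuming that learning parity with noise is hard, no polynomial-time algorithm learns well-conditioned PSRs from one trajectory of an unknown non-blind policy. This holds with two actions, one-step core tests, and action probabilities within any inverse polynomial of one half. The obstacle is purely computational, since a trajectory of polynomial length determines the system. We then give a polynomial-time algorithm for unknown policies when the system can be reset, even if no informative history occurs twice. Thus, under standard nondegeneracy conditions, an efficient learner needs the policy or a reset, and either is enough.

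## 1. Introduction

A predictive state representation (PSR) summarizes the past of a dynamical system by predictions about its future (Littman et al., 2002). Predictions can be estimated by counting, and the model can then be recovered by linear algebra. Much of the appeal of PSRs is therefore computational: learning them does not require searching a non-convex likelihood.

Bowling et al. (2006) showed that the usual counts are biased when the policy is *non-blind*, meaning that its actions depend on earlier observations. They proposed two corrections. The first divides by the policy's action probabilities. The second, for unknown policies, multiplies one-step frequencies observed after a fixed history. But a long history is rarely seen twice, and without a reset no history is. Pooling different histories brings the bias back, because later actions carry information about which history occurred. This leaves open whether PSRs can be learned efficiently by watching another agent.

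In this paper we answer that question (Table 1). In Section 3, after the background in Section 2, we construct an easily learned system and a nearly uniform policy whose joint output is pseudorandom. This rules out every efficient correction. In Section 4 we show that the same data suffice given either the action probabilities or unlimited computation. In Section 5 we show that a reset makes the action probabilities unnecessary. Theorems 1, 2 and 5 are the main results.

*Table 1. The complexity of learning a PSR from a non-blind policy.*

| | Policy known | Policy not known |
|---|---|---|
| With reset | Polynomial time | Polynomial time (Theorem 5) |
| Without reset | Polynomial time (Theorem 3) | Polynomial data (Theorem 4), but as hard as noisy parity (Theorem 2) |

## 2. Background

A system has finite sets of actions $\mathcal A$ and observations $\mathcal O$. *Histories* and *tests* are sequences of action-observation pairs. The empty history is $\phi$, and $h_j$ denotes the first $j$ steps of a trajectory. Following Bowling et al. (2006), for $t=a_1o_1\ldots a_lo_l$ we write

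$$\pi(t|h)=\prod_{i=1}^l\Pr(a_i|ha_1o_1\ldots o_{i-1}),\qquad p(t|h)=\prod_{i=1}^l\Pr(o_i|ha_1o_1\ldots a_i).$$

We omit $h$ when it is empty, so $\Pr(h)=\pi(h)p(h)$. We condition only on histories with $p(h)>0$.

A policy may use the history and private coin flips, but it cannot see hidden state. The policy that gathers the data takes every action with probability at least $\eta>0$ after every history.

### 2.1. Predictive State Representations

Let $Q$ be the set of tests of length at most $m$, where $m\ge1$. It includes the null test. Put $d=|Q|$. The *state* at $h$ is the row vector $s(h)=p(Q|h)$. We assume that $Q$ contains a set of core tests, so there are matrices $M_{ao}$ with

$$s(h)M_{ao}=p(aoQ|h)=p(ao|h)\,s(hao).$$

Let $e$ be the coordinate vector of the null test. Then $p(t|h)=s(h)M_te$, where $M_t$ is the product of the matrices along $t$. The *rank* $r$ of the system is the dimension of the span of its states.

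### 2.2. Discovery and Learning

A model $\hat p$ is *$\epsilon$-accurate* for $p$ at horizon $H$ if

$$\sum_{|t|=H}\pi'(t)\,|\hat p(t)-p(t)|\le\epsilon\quad\text{for every policy }\pi'.$$

We consider the two usual sources of data, each with a nondegeneracy parameter $0<\gamma\le1$.

**Without reset** (Wolfe et al., 2005). The data are one trajectory of length $T+2m$. The target is the system started from its average state,

$$\bar p(t)=\frac1T\sum_{j<T}p(t|h_j).$$

Let $D=[\bar p(qq')]_{q,q'\in Q}$. The system is *$\gamma$-conditioned* if the $r$-th singular value of $D$ is at least $\gamma$ on every trajectory with $T\ge1/\gamma$.

**With reset** (James & Singh, 2004). The data are independent episodes of length $H+m$ from one policy, and the target is $p$. Let $C_j=E[s(h_j)^\top s(h_j)]$. The policy *$\gamma$-covers* the system if every nonzero eigenvalue of $C_j$ is at least $\gamma$, for all $j<H$.

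An algorithm *learns* if, with probability at least $0.9$, it outputs an efficiently evaluable model that is $\epsilon$-accurate for the target. It is given $m$, $\eta$ and $\gamma$. "Polynomial" means polynomial in $1/\epsilon$ and

$$B=\max(d,\,H,\,1/\gamma,\,\eta^{-m}).$$

The letter $K$ denotes a fixed power of $B$, which may increase from line to line.

Spectral algorithms are efficient under conditions of this kind (Hsu et al., 2012), and they handle non-blind policies through importance weights (Boots et al., 2011). Likelihood methods need no weights and have polynomial sample bounds in several settings (Liu et al., 2023; Zhang & Jiang, 2025; Zhang et al., 2026). Those analyses do not provide an efficient way to maximize the likelihood.

Kearns et al. (1994) and Mossel and Roch (2006) derived hardness from noisy parity, using automata that accumulate a parity. Their systems conceal the state from short tests and are hard even without actions. Ours are easy under the uniform policy, and the difficulty is created by the data-gathering policy.

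Two other precedents are statistical. Robins and Ritov (1997) showed that assignment probabilities can be indispensable in very large models. A policy that sees hidden state can also confound the data (Tennenholtz et al., 2020). Here the model is small and the policy sees only the history.

## 3. Hiding a System with a Non-Blind Policy

For a key $k\in\{0,1\}^n$, let $\chi(\xi)=(-1)^{k\cdot\xi}$. A *noisy parity sample* is a pair $(\xi,\ell)$, where $\xi$ is uniform in $\{0,1\}^n$ and $\ell\in\{\pm1\}$ equals $\chi(\xi)$ with probability $3/4$.

The *learning parity with noise* (LPN) assumption says that, for a uniformly random key, no polynomial-time algorithm distinguishes these samples from uniform pairs with non-negligible advantage (Blum et al., 1993). The classical algorithm of Blum et al. (2003) takes time $2^{O(n/\log n)}$.

Our system computes one parity in each round of $n$ steps. It leaks the intermediate values, which makes it easy to learn. The policy cancels these leaks by using the previous round's parity as a one-time pad.

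### 3.1. The System

Fix $n\ge2$, a rational $0<\lambda\le1/(400n)$, a key $k$, and a sign $u_1$. The hidden states are triples $(i,z,w)$, with phase $i\in\{1,\ldots,n\}$ and $z,w\in\{\pm1\}$. In phase 1 we always have $z=1$. The initial state is $(1,1,u_1)$.

Given an action $a\in\{\pm1\}$ in state $(i,z,w)$, the system does the following.

1. It draws $x\in\{0,1\}$ and $b\in\{\pm1\}$ independently and uniformly. It sets $z'=(-1)^{k_ix}bz$. It also sets $c=1$ if $b=1$, and $c=z$ if $b=-1$.
2. It draws $(y,w')\in\{\pm1\}^2$ with probability
$$\tfrac14\Big[1+c\,(w-\lambda az)\big(\lambda y+(1-2\lambda)w'\big)\Big].\tag{1}$$
3. It emits $(i,x,b,y)$. It moves to $(i+1,z',w')$ if $i<n$, and to $(1,1,z')$ if $i=n$.

Equation 1 defines a distribution because $(1+\lambda)(1-\lambda)\le1$. There are two actions, $8n$ observations, and $4n-2$ hidden states.

The value of $w$ at the start of a round is that round's *pad*. A round that emits the vectors $\mathbf x$ and $\mathbf b$ leaves the next round the pad $\chi(\mathbf x)\prod_i b_i$.

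**Lemma 1** *The system has rank $4n-2$, and $Q$ contains core tests for $m=1$. For some $\gamma=\Omega(\lambda^8)$, the system is $\gamma$-conditioned and is $\gamma$-covered by every policy with $\eta\ge1/3$.*

**Proof.** Describe a signed measure on $(z,w)$ by its moments $\langle1\rangle,\langle z\rangle,\langle w\rangle,\langle zw\rangle$. This change of coordinates affects singular values only by constant factors.

Let $U_i$ be the matrix of one-step predictions from the hidden states of phase $i$. Under action $a$, a measure gives $(x,b,y)$ the weight

$$\tfrac18\big[\langle1\rangle+\lambda y(\langle w\rangle-\lambda a\langle z\rangle)\big]\ \text{ if }b=1,\qquad \tfrac18\big[\langle1\rangle+\lambda y(\langle zw\rangle-\lambda a\langle1\rangle)\big]\ \text{ if }b=-1.$$

Each moment is a combination of these weights with coefficients $O(\lambda^{-2})$. So $U_i$ has full row rank and least singular value $\Omega(\lambda^2)$. Since the phase is emitted, one-step predictions linearly determine the distribution of the hidden state. Hence $Q$ contains core tests.

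Next fix any distribution on the states of phase $i$. Let row $ao$ of the matrix $V$ list the joint probabilities of $o$ and each next state, given $a$. For $x=0$ and $i<n$, the moments of this row against $(1,z',w',z'w')$ are

$$\tfrac18\big[(1,b\langle z\rangle,0,0)+(\lambda y\,\omega,\ (1-2\lambda)\omega)\big],\qquad \omega=\big\langle c(w-\lambda az)(1,bz)\big\rangle\in\mathbb R^2.$$

The coefficient of $a$ in $\omega$ is $-\lambda\omega_b$, where $\omega_1=(\langle z\rangle,1)$ and $\omega_{-1}=(1,-\langle z\rangle)$. These two vectors are orthogonal and have length at least one.

For each $b$, average the rows over $(a,y)$ with signs $ay$, and also with signs $a$. The results are multiples of $(\omega_b,0)$ and $(0,\omega_b)$. They are four orthogonal vectors of length at least $\lambda^2/8$. So $V$ has full column rank and least singular value $\Omega(\lambda^2)$. For $i=n$ the same follows from the first two coordinates.

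When $T\ge n$, each phase has frequency at least $1/(2n)$. Omit the null row and column of $D$. Up to a permutation, what remains is block diagonal. Block $i$ is the frequency of phase $i$ times $VU_{i+1}$, with $V$ formed from the average belief in that phase and $U_{n+1}=U_1$. Thus $D$ has $4n-2$ singular values of size $\Omega(\lambda^4/n)$. This gives the rank and the conditioning.

Finally, given $h_{j-1}$, the second moment of the next belief dominates $\eta V^\top V$. So for $j\ge1$ the nonzero eigenvalues of $C_j$ are $\Omega(\lambda^8)$. The only nonzero eigenvalue of $C_0$ is at least one. □

### 3.2. The Policy

The policy is built from $k$ and $u_1$, so it can compute $z$ and each pad from the history. It cannot follow $w$ within a round. Instead it keeps a private sign $v$, which it sets equal to the pad when the round begins. Define

$$\rho_i=(1-6\lambda)^{i-1},\qquad \kappa_i=\rho_i-\frac{\lambda^2}{\rho_i},\qquad \nu_i=\frac{\rho_{i+1}}{(1-2\lambda)\kappa_i}.$$

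In phase $i$, the policy takes action $a$ with probability

$$\tfrac12\big[1+\lambda azv/\rho_i\big].\tag{2}$$

After the observation, it replaces $v$ by $v'$ with probability

$$\tfrac12\big[1+\nu_i\,c\,v'(v-\mu)\big],\qquad \mu=\lambda az/\rho_i+\lambda\kappa_i cy.\tag{3}$$

We have $\rho_i\ge1/2$ and $|\mu|\le3\lambda$. Also $1-6\lambda\le\nu_i\le1-3\lambda$, where the upper bound follows from $(1-3\lambda)(1-2\lambda)(1-4\lambda^2)\ge1-6\lambda$. So Equations 2 and 3 define distributions. After every history, each action has probability within $\lambda$ of $1/2$.

From now on we condition on all the bits $x$ and $b$, which fixes every $z$ and $c$. Densities are taken relative to the uniform distribution.

**Lemma 2** *If $(w,v)$ has density $1+\rho_iwv$ in phase $i$, then $(a,y,w',v')$ has density $1+\rho_{i+1}w'v'$.*

**Proof.** Put $f=\lambda az$, so $f^2=\lambda^2$. By Equation 2, the density of $(a,w,v)$ is

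$$(1+\rho_iwv)(1+fv/\rho_i)=1+fw+v(f/\rho_i+\rho_iw).$$

Its average over $w$ is $1+vf/\rho_i$. After multiplication by $w-f$, its average is $\kappa_iv$. By Equation 1, the density of $(a,y,w',v)$ is therefore

$$1+v\big(\mu+c(1-2\lambda)\kappa_iw'\big).$$

Multiplying by $1+\nu_icv'(v-\mu)$ and averaging over $v$ gives $1+\nu_i(1-2\lambda)\kappa_iw'v'$. □

Let $R=(a_i,y_i)_{i\le n}$ be the actions and leaks of one round. Let $z_1,\ldots,z_n$ be the values of $z$ before each of its steps, and write $z_S=\prod_{i\in S}z_i$.

**Lemma 3** *In a round with pad $u$, the density of $R$ is $1+uF(R,\mathbf b,\mathbf z)$, where $F$ does not depend on $u$. Given only $R$ and $\mathbf b$, one can sample in expected polynomial time a number $W$ and a set $S$ such that $|W|\le1/2$ and*

$$E[Wz_S]=F(R,\mathbf b,\mathbf z)\quad\text{for every }\mathbf z.$$

**Proof.** Initially $w=v=u$, which has density $(1+wv)+u(w+v)$. The evolution is linear. By Lemma 2, the first summand contributes exactly 1 to the density of $R$.

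Fix $a_i,y_i,b_i$. Step $i$ acts on densities of $(w,v)$ by a $4\times4$ matrix $G_i$ in the basis $(1,w,v,wv)$. Thus

$$F=(0,1,1,0)\,G_1\cdots G_n\,(1,0,0,0)^\top.$$

The entries of $G_i$ are the Fourier coefficients, in $(w,v,w',v')$, of the product of the brackets in Equations 1, 2 and 3. These brackets differ from $1+cww'$, $1$ and $1+cvv'$ by at most $4\lambda$, $2\lambda$ and $9\lambda$. The first and third lie in $[0,2]$. So $G_i$ is entrywise within $34\lambda$ of $\operatorname{diag}(1,c,c,1)$.

Write $G_i=G_i^0+z_iG_i^1$. Neither $G_i^0$ nor $G_i^1$ involves the key. Entrywise,

$$|G_i^0|+|G_i^1|\le I+68\lambda\,\mathbf 1\mathbf 1^\top.$$

Expand $F$ over all matrix indices and all choices of $G_i^0$ or $G_i^1$. Each term is a known coefficient times some $z_S$. The absolute values of the coefficients have sum

$$Z\le\tfrac12\big((1+272\lambda)^n-1\big)\le\tfrac12.$$

Dynamic programming with the matrices $|G_i^0|+|G_i^1|$ computes $Z$ and samples a term in proportion to its absolute coefficient. Return that term's set $S$, and let $W$ be $Z$ times the sign of its coefficient. If $Z=0$, return $W=0$. □

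### 3.3. The Reduction

A truly random pad would make $R$ uniform. But the pads depend on the same key that they conceal, so it is not enough that they look random. We remove this circularity by shifting the vector of a noisy parity sample. This device comes from the encryption of key-dependent messages (Applebaum et al., 2009).

Call a trajectory *pure noise* if its phases cycle from 1 and all of its bits $a,x,b,y$ are independent and uniform.

**Theorem 1** *There is an algorithm, running in expected time polynomial in $n$, $J$ and the bit length of $\lambda$, with the following behavior. Given noisy parity samples with key $k$, it outputs $J$ rounds distributed exactly as under the system and policy above, with key $k$ and uniform $u_1$. Given uniform pairs, it outputs pure noise.*

**Proof.** Index the rounds by superscripts. By Lemma 3, the trajectory has density $\prod_{j\le J}(1+u_jF_j)$. Here $F_j$ depends on $(R^j,\mathbf b^j,\mathbf x^j)$, and

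$$u_j=\chi(\mathbf x^{j-1})\prod_i b_i^{j-1}\qquad(j\ge2).$$

Averaging over $u_1$ removes the first factor. Each $F_j$ averages to zero over $R^j$, because $1+F_j$ is a density.

Draw every $\mathbf b^j$, as well as $\mathbf x^J$ and $R^1$, uniformly. It remains to draw $(R^j,\mathbf x^{j-1})$ with conditional density $1+u_jF_j$, for $j=J,\ldots,2$. Repeat the following until a proposal is accepted.

1. Draw $R^j$ uniformly, and draw $(W,S)$ by Lemma 3.
2. Compute a sign $\sigma$ and a vector $\xi_S$ such that $z_S\prod_i b_i^{j-1}=\sigma\chi(\xi_S)$. This does not require the key, because $z_i=\prod_{l<i}b_l^j(-1)^{k_lx_l^j}$.
3. Take a fresh sample $(\xi,\ell)$. Propose $\mathbf x^{j-1}=\xi\oplus\xi_S$, and accept with probability $\tfrac12(1+2W\sigma\ell)$.

The proposed $\mathbf x^{j-1}$ is uniform and independent of $(R^j,W,S)$. Given all of these, a noisy parity sample satisfies

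$$E[2\sigma\ell]=\sigma\chi(\xi_S)\chi(\mathbf x^{j-1})=u_jz_S.$$

So $(R^j,\mathbf x^{j-1})$ is accepted with probability $\tfrac12(1+u_jF_j)$. The accepted pair has the required density, and two attempts are needed on average. If $\ell$ is instead uniform, every proposal is accepted with probability $1/2$, and the output is pure noise. □

Compare this with the uniform policy. When $b=1$, Equation 1 gives $E[ay]=-\lambda^2z$, whatever the value of $w$. Consider the following statistic of the first two steps of a round:

$$Y=\mathbf 1\{x_1=1,\ b_1=b_2=1\}\,a_1y_1a_2y_2.$$

Under the uniform policy, given any earlier rounds,

$$E[Y]=(-1)^{k_1}\lambda^4/8.\tag{4}$$

**Theorem 2** *Under the LPN assumption, no polynomial-time algorithm learns $\gamma$-conditioned systems without reset from an unknown policy. For any fixed integer $C\ge1$, this holds for systems of rank $4n-2$ with two actions and $m=1$, and policies whose action probabilities are within $n^{-C}$ of $1/2$.*

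*Moreover, there is an explicit event of polynomial length whose probability under the uniform policy cannot be estimated from such data to within $0.4$ in polynomial time.*

**Proof.** Take $\lambda=n^{-C}/400$. By Lemma 1, $1/\gamma$ is polynomial in $n$.

Noisy parity samples in dimension $n-1$ can be extended to dimension $n$ with any chosen $k_1$. To do so, add a uniform first coordinate and adjust the label. Uniform pairs remain uniform. By Theorem 1, for either value of $k_1$ and random $k_2,\ldots,k_n,u_1$, the trajectory is indistinguishable from pure noise. So no polynomial-time algorithm guesses $k_1$ with non-negligible advantage.

Phase 1 has frequency at least $1/n$. Define $Y=0$ on two-step windows that begin in another phase. By Equation 4, its mean under $\bar p$ and the uniform policy has sign $(-1)^{k_1}$ and magnitude at least $\lambda^4/(8n)$. A model with $H=2$ and $\epsilon=\lambda^4/(16n)$ would therefore reveal $k_1$.

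For the last claim, take the event that the sum of $Y$ over $O(\lambda^{-8})$ rounds is positive. With a large enough constant, Equation 4 and Azuma's inequality give it probability at least $0.99$ if $k_1=0$, and at most $0.01$ if $k_1=1$. □

Pure noise is also what the uniform policy produces in a system consisting of a clock and fair coins. An efficient learner therefore cannot even detect that the policy is non-blind.

## 4. Learning Without Reset

We now show that Theorem 2 fails if the learner is given either the action probabilities or unlimited time. We begin with a standard perturbation argument (cf. Hsu et al., 2012), in a form that also serves Section 5.

Without reset, let $X_j=D$ for all $j$ and $s_0=\bar p(Q)$. With reset, let $X_j=C_j$ and $s_0=s(\phi)$. Assume the corresponding condition of Section 2.2. Writing $+$ for the pseudoinverse, define

$$N_{j,ao}=X_j^+(X_jM_{ao}),\qquad N_t=N_{0,a_1o_1}N_{1,a_2o_2}\cdots.$$

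The projection $X_j^+X_j$ fixes every state that can occur at step $j$. So the target equals $s_0N_te$.

For a vector-valued function $f$ on sequences of one length, at most $H$, define its *size* as $\max_{\pi'}\sum_t\pi'(t)\|f(t)\|_1$.

**Lemma 4** *Let $\beta\le1/K$.*

*(a) From entrywise $\beta$-approximations of $X_j$ and $X_jM_{ao}$, one can compute a $K\beta$-approximation of $N_{j,ao}$ in polynomial time.*

*(b) Perturb $s_0$ and each $N_{j,ao}$ by at most $\beta$ entrywise, and expand the product $s_0N_t$. The sizes of the terms with exactly $i$ error factors sum to at most $K(K\beta)^i$. In particular, the perturbed model is $K\beta$-accurate.*

**Proof.** (a) Discard the singular values of the estimate of $X_j$ that are below $\gamma/2$. By Weyl's inequality, the result $\tilde X$ has the rank of $X_j$, and $\|\tilde X-X_j\|_2\le2d\beta$. For matrices of equal rank, Wedin (1973) gives

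$$\|\tilde X^+-X_j^+\|_2\le2\,\|\tilde X^+\|_2\,\|X_j^+\|_2\,\|\tilde X-X_j\|_2.$$

Now multiply $\tilde X^+$ by the estimate of $X_jM_{ao}$, a matrix with entries in $[0,1]$.

(b) Each row of $X_j$ is a nonnegative combination of states with total weight at most one. So for any row vector $\alpha$, the vector $\alpha X_j^+X_j$ is a combination of states possible at step $j$, with total absolute weight at most $\sqrt d\,\|\alpha\|_1/\gamma$.

A run of unperturbed factors sends such a state $s(h)$ to $p(t|h)s(ht)$, which has size at most $d$. Hence a run of any length multiplies size by at most $d^{3/2}/\gamma$. An error factor multiplies it by at most $d^2\beta$. These bounds compose, because the continuation of a policy is a policy. There are at most $(H+1)^i$ ways to place $i$ errors. □

Since $DM_{ao}=[\bar p(q\,ao\,q')]$, learning without reset reduces to estimating $\bar p(t)$ within $\epsilon/K$ for all $|t|\le2m+1$.

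### 4.1. Known Policies

This case combines the first estimator of Bowling et al. (2006) with spectral learning. We include it for comparison.

**Theorem 3** *If the probability of each action taken is recorded, then $\gamma$-conditioned systems can be learned without reset in polynomial time.*

**Proof.** Estimate $\bar p(t)$ by

$$\frac1T\sum_{j<T}\frac{\mathbf 1\{t\text{ follows }h_j\}}{\pi(t|h_j)}.$$

Term $j$ is at most $K$ and has conditional mean $p(t|h_j)$. Within each residue class of $j$ modulo $2m+1$, the centered terms are martingale differences. The mean squared error is therefore at most $K/T$. Chebyshev's inequality, a union bound and Lemma 4 show that $T=K/\epsilon^2$ suffices. □

### 4.2. Unknown Policies

The policy cancels from likelihood ratios. We use the following standard consequence (cf. Zhang, 2006).

**Lemma 5** *Fix a finite set $\mathcal G$ of systems, and cut the data into blocks at fixed positions. Let $\Delta_l(g)$ be the $L_1$ distance between the laws of block $l$, given the earlier data, under $p$ and under $g$. Both are run with the data-gathering policy. With probability at least $1-\delta$, every $g\in\mathcal G$ of positive likelihood satisfies*

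$$\sum_l\Delta_l(g)^2\le4\log\frac{p(\mathrm{data})}{g(\mathrm{data})}+8\log\frac{|\mathcal G|}{\delta}.$$

**Proof.** The square root of the likelihood ratio of block $l$ has conditional mean at most $(1-\Delta_l^2/4)^{1/2}\le\exp(-\Delta_l^2/8)$. So

$$\sqrt{g(\mathrm{data})/p(\mathrm{data})}\ \exp\Big(\sum_l\Delta_l^2/8\Big)$$

has mean at most one. Apply Markov's inequality and a union bound. □

**Theorem 4** *With no restriction on computation, $\gamma$-conditioned systems can be learned from one trajectory of polynomial length, without knowing the policy.*

**Proof.** We first cover the systems for which $Q$ contains core tests. In each, choose a basis of states whose volume is at least half the supremum, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every state has coordinates in $[-2,2]$. In this basis the initial vector and update matrices have entries in $[-2,2]$, and $e$ becomes the all-ones vector.

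Suppose two systems of equal rank have these parameters within $\beta$ of each other. Telescope their matrix products one factor at a time. The part before the changed factor is a probability times a state, which has $\ell_1$ norm at most $2d$. The part after it sends each basis vector to a probability distribution under any policy. So their trajectory laws are within $KT\beta$ in $L_1$.

Take one system from each occupied cell of a sufficiently fine grid. This gives a set $\mathcal G$ with $\log|\mathcal G|\le K\log T$, containing a system within $0.01$ of $p$ under every policy. With probability at least $0.98$, that system has at least half the likelihood of $p$. Then so does the maximum likelihood system $g\in\mathcal G$.

Apply Lemma 5 to blocks of length $2m+1$, once for each offset, with total failure probability $0.05$. Every test with $|t|\le2m+1$ has $\pi(t|h_j)\ge1/K$. Therefore

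$$\sum_{j<T}\big(g(t|h_j)-p(t|h_j)\big)^2\le K\log T.$$

So $T^{-1}\sum_{j<T}g(t|h_j)$ estimates $\bar p(t)$ within $K\sqrt{\log T/T}$. Lemma 4 completes the proof. □

## 5. Learning With Reset

A reset gives the learner one history, $\phi$, at which the state is the same in every episode. It is natural to work forward from there, regressing the next predictions on the current estimated state. This needs no action probabilities. However, each step can multiply the error by $K$, giving $K^H$ overall.

We avoid this by re-estimating all earlier matrices at every step. The old estimates serve only to define a linear family that contains a much better approximation to $p$. Likelihood can then be maximized efficiently over that family.

### 5.1. A Linear Family

Fix a small $\beta$ whose reciprocal is an integer. The algorithm has stages $j=0,\ldots,H-1$. Stage $j$ begins with estimates

$$\hat N_{i,ao}=N_{i,ao}+E_{i,ao}\qquad(i<j),$$

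whose errors are at most $\beta$ entrywise. Stage 0 needs no input. Put $L=j+m+1$.

Write a history of length at most $L$ as $h=h't$, where $|h'|=\min(|h|,j)$. Then $p(h)=s_0N_{h'}m_t$. Here $m_t=e$ if $t$ is null, and $m_{aoq}$ is column $q$ of $N_{j,ao}$.

Substitute $N=\hat N-E$ in $N_{h'}$, and discard every term with seven or more factors $E$. Call the result $f^*(h)$.

To bound what was discarded, expand it again using $\hat N=N+E$. A term with $i\ge7$ errors arises at most $2^i$ times. Lemma 4(b) then gives

$$\sum_{|h|=l}\pi(h)\,|f^*(h)-p(h)|\le K\beta^7\qquad(l\le L).\tag{5}$$

The function $f^*(h)$ is a polynomial of degree at most eight in the unknown entries of $s_0$, $E$ and the $m_t$. Its coefficients can be computed from $h$ and $\hat N$. We treat each monomial as a separate unknown, as in linearization methods (e.g., Arora & Ge, 2011). This gives a family

$$f_\theta(h)=\psi(h)\cdot\theta$$

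of dimension at most $K$, with $f^*=f_{\theta^*}$ and $\|\theta^*\|_\infty\le K$. The features $\psi(h)$ are computable in polynomial time and bounded by $2^K$.

### 5.2. Fitting the Family

Draw $\beta^{-3}$ fresh episodes and keep their first $L$ steps.

**The Objective.** We maximize $\sum_\tau\log f_\theta(\tau)$, where $\tau$ ranges over these episodes. This is concave in $\theta$ and does not involve the policy.

**The Constraints.** The function $f_\theta$ need not define probabilities, so we require it to do so approximately along the data. Put $\zeta=\beta^4|\mathcal O|^{-L}/2$. We impose

1. $\|\theta\|_\infty\le K$ and $f_\theta(\phi)\le1$,
2. $f_\theta(h)\ge\zeta$ for every observed prefix $h$, and
3. $\sum_o|f_\theta(hao)|\le(1+3\beta^3)f_\theta(h)$ whenever $a$ was taken after $h$.

**The Optimization.** The constraints define a polytope, on which $\zeta\le f_\theta(\tau)\le2$ when $\beta\le1/K$. On that interval, a concave piecewise linear function with polynomially many pieces approximates the logarithm within $\beta^3/2$. So a linear program finds a feasible point whose objective is within 1 of the optimum.

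Round this point to a fixed grid, fine enough that no value of $f_\theta$ changes by more than $\beta^3\zeta/|\mathcal O|$. The logarithm of the number of grid points is at most $K\log(1/\beta)$. The rounded point defines a system

$$g(o|ha)=\frac{|f_\theta(hao)|}{\sum_{o'}|f_\theta(hao')|},$$

which we take to be uniform when the denominator is zero.

**The Update.** Draw another $\beta^{-3}$ episodes. For each $i\le j$, estimate $C_i$ and $C_iM_{ao}$ by the averages of

$$g(Q|h_i)^\top g(Q|h_i)\qquad\text{and}\qquad g(Q|h_i)^\top g(aoQ|h_i).$$

Compute new matrices $\hat N_{i,ao}$ by Lemma 4(a), keeping $O(\log(K/\beta))$ bits per entry. Set $\hat s_0=g(Q|\phi)$. After the last stage, output $\hat p(t)=\hat s_0\hat N_te$.

**Theorem 5** *If the policy $\gamma$-covers the system, then this algorithm learns it with reset in polynomial time, without knowing the policy.*

**Proof.** Suppose stage $j$ begins with errors at most $\beta$. We show that, except with probability $K\beta$, it ends with errors at most $K\beta^{5/4}$. The bound $K$ is the same at every stage.

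*The point $\theta^*$ is feasible.* For each observed prefix $h$ and following action $a$, consider

$$\frac{|f^*(h)-p(h)|}{p(h)}\qquad\text{and}\qquad\frac{\sum_o|f^*(hao)-p(hao)|}{p(h)}.$$

By Equation 5, each has mean at most $K\beta^7$. Their sum over the first sample has mean at most $K\beta^4$. So, except with probability $K\beta$, all of them are at most $\beta^3$.

Also, $\sum_{|\tau|=L}\pi(\tau)=|\mathcal O|^L$. An episode therefore has $p(\tau)<2\zeta$ with probability at most $\beta^4$. Except with probability $\beta$, no such episode occurs. On these events $\theta^*$ satisfies all the constraints, and $f^*(\tau)\ge(1-\beta^3)p(\tau)$ for every episode.

*The system $g$ is accurate under the data-gathering policy.* Let $f$ be the solution before rounding. By the constraints and the choice of grid, every observed step satisfies

$$g(o|ha)\ge\frac{(1-\beta^3)f(hao)}{(1+4\beta^3)f(h)}.$$

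The product along an episode telescopes. There are $L\beta^{-3}$ steps in all, so

$$\sum_\tau\log g(\tau)\ \ge\ \sum_\tau\log f(\tau)-K\ \ge\ \sum_\tau\log p(\tau)-K.$$

The features and grid were fixed before this stage's data were drawn. Apply Lemma 5 with episodes as blocks and $\delta=\beta$. The $L_1$ distance between the episode laws of $p$ and $g$ is

$$\Delta\le K\sqrt{\beta^3\log(1/\beta)}\le K\beta^{5/4}.$$

*The new matrices are accurate.* Let $i\le j$ and $|t|\le m+1$. Comparing the two laws at lengths $i$ and $i+|t|$ gives

$$E\big[\pi(t|h_i)\,|g(t|h_i)-p(t|h_i)|\big]\le2\Delta.$$

Since $\pi(t|h_i)\ge1/K$ and predictions lie in $[0,1]$, the averages in the update have bias at most $K\Delta$. By Hoeffding's inequality, their sampling errors are all at most $K\beta^{5/4}$, except with probability $\beta$. By Lemma 4(a), the new matrices have errors at most $K\beta^{5/4}$. The case $i=0$ gives the same bound for $\hat s_0$.

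Choose $\beta$ of order $\epsilon/K$, for a sufficiently large fixed power $K$. Then each stage ends with errors at most $\beta$, so the induction continues. The total failure probability over the $H$ stages is at most $0.1$. By Lemma 4(b), the output is $\epsilon$-accurate. The algorithm uses $2H\beta^{-3}$ episodes and solves $H$ linear programs of polynomial size. □

By Lemma 1, Theorems 3, 4 and 5 all apply to the system and policy of Section 3. Every entry of Table 1 is therefore realized on one family of examples.

## 6. Conclusion

We showed that an unknown non-blind policy can make a well-conditioned PSR as hard to learn as noisy parity. The policy is nearly uniform and sees no hidden state, and its trajectory contains enough information to determine the system. Recording the action probabilities restores efficient learning. So does a reset, through an algorithm that never estimates the policy.

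The hardness conclusion depends on the LPN assumption, while the simulation in Theorem 1 and all the upper bounds are unconditional. The polynomial in Theorem 5 has large degree, and we have not tried to make the algorithm practical. Our hard systems reveal their state only with inverse-polynomial strength per step. The cost of an unknown policy when that strength is constant is not settled here.
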